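# Partial linear models with monotone distortion measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study partial linear regression when the response and the linear covariates are seen only through unknown increasing transformations. These depend on an observed scalar confounder, independent of the true variables, and average to the identity. Zhang (2019) obtained a root-$n$ normal estimator for affine transformations with three times differentiable coefficients. We remove the affine form by using conditional ranks as instruments. Root-$n$ normality holds for continuous variables with $2+\delta$ moments and a Lipschitz nonparametric part under a nondegenerate design, provided the distorted distribution functions have finite $q$-variation in the confounder for some $q<2$. A Hölder condition on the covariate law allows the number of instruments to grow. The estimator then attains the semiparametric efficiency bound, under further regularity conditions on the densities and transformations. For affine transformations and finite fourth moments, an augmented version with a growing number of instruments has an asymptotic covariance matrix that never exceeds Zhang's. The ratio of the variances can be arbitrarily large.

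**AMS 2000 subject classifications:** Primary 62G05; secondary 62G20, 62G30.

**Keywords and phrases:** Distortion measurement errors, conditional ranks, generalized method of moments, semiparametric efficiency.

## 1. Introduction

Measurements are often altered by a characteristic of the subject, such as body mass index, and the alteration need not be linear. We consider the partial linear model

$$Y=X^{\mathrm T}\beta_0+g(Z)+\epsilon,\qquad \widetilde W_j=T_j(W_j,U),\quad j=0,\dots,p. \tag{1.1}$$

Here $W=(W_0,\dots,W_p)^{\mathrm T}=(Y,X^{\mathrm T})^{\mathrm T}$ is unobserved, $E(\epsilon|X,Z)=0$, and the real confounding variable $U$ is independent of $(W,Z)$. The data are $n$ independent copies of $(\widetilde W,Z,U)$, where $\widetilde W=(\widetilde Y,\widetilde X^{\mathrm T})^{\mathrm T}$. The unknown measurable maps $T_j$ satisfy

$$T_j(\cdot,u)\text{ is strictly increasing},\qquad E\,T_j(w,U)=w\quad\text{for all }w. \tag{1.2}$$

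To our knowledge, earlier work on distortion errors takes $T_j$ to be affine in the true variable:

$$T_j(w,u)=\psi_j(u)w+\chi_j(u),\qquad E\psi_j(U)=1,\quad E\chi_j(U)=0. \tag{1.3}$$

Multiplicative distortion was studied by Şentürk and Müller [17], Cui et al. [7] and Delaigle, Hall and Zhou [8]. For partial linear models, see [23] in the multiplicative case and [25] in the additive case. The full model (1.3) is treated in [24] for nonlinear regression and by Zhang [22] for partial linear regression.

Zhang calibrates each variable by its conditional mean and variance and then applies profile least squares. His main result [22, Theorem 2.1] assumes fourth moments and positive $\psi_j$, with $\psi_j$ and $\chi_j$ three times continuously differentiable. It gives root-$n$ normality with covariance matrix

$$\Sigma_{CV}=\Sigma_0^{-1}\Sigma_{0\epsilon}\Sigma_0^{-1}+E\Big[\Big\{\sum_{j=0}^p\beta^{(j)}(\psi_j(U)-1)(1+\zeta_j)\Big\}^{\otimes2}\Big]. \tag{1.4}$$

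In this formula $x^{\otimes2}=xx^{\mathrm T}$, $\Sigma_0=E\{X-E(X|Z)\}^{\otimes2}$ and $\Sigma_{0\epsilon}=E[\epsilon^2\{X-E(X|Z)\}^{\otimes2}]$. Also $\beta^{(0)}=\beta_0$, $\beta^{(r)}=-\beta_{0r}e_r$ with $e_r$ the $r$th unit vector, and $\zeta_j=\{(W_j-EW_j)^2/\mathrm{Var}(W_j)-1\}/2$.

This calibration depends on (1.3). For example, let $p=1$ and let $(Y,X)$ be centered normal and independent of $Z$. Leave $X$ undistorted and put $T_0(y,u)=y+u\cos y$, with $U$ uniform on $[-1/2,1/2]$. The calibrated population slope is $\beta_0E\{\sigma(U)\}E\{1/\sigma(U)\}$, where $\sigma^2(u)=\mathrm{Var}(Y)+u^2\mathrm{Var}(\cos Y)$. It differs from $\beta_0$ whenever $\beta_0\neq0$.

This paper improves Zhang's theorem in three ways.

1. Root-$n$ normality holds for nonlinear distortions (1.2), under the moment, design and variation conditions (C1)–(C3) below. The distortions may jump in $u$, and $U$ needs no density (Theorem 2.1).
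2. Under the additional regularity conditions (C5) and (C6), the estimator is semiparametrically efficient (Theorem 2.2).
3. Under (1.3), (C1)–(C5) and fourth moments, an augmented estimator has covariance at most $\Sigma_{CV}$, with an explicit difference (Theorem 4.1). A single estimator achieves both this and the first property (Corollary 4.2).

Zhang's assumptions imply (C1)–(C3) if the $W_j$ have bounded densities and $Z$ ranges over an interval. Beyond this, the comparison needs only the Hölder condition in (C5).

Several ingredients come from elsewhere. Normalization (1.2) is used for random warping maps by Panaretos and Zemel [15], and optimal transport is used to remove confounding factors in [19]. Ranks as instruments go back to Durbin [9]. Root-$n$ theory for conditional ranks has been developed for partial copulas [11, 16] and rank–rank regression [6, 10], but those parameters do not involve the scale of the latent variables. We use L-moments [12], growing sets of moments [4] and a regularized weight matrix [3]. Our tangent space calculation adapts the copula score operator and Hardy's inequality from [2, Section 4.7] and [18]. The second-order least favorable directions in the normal case are familiar from [14, 18].

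Section 2 gives the estimator and the main results, and Section 3 treats inference. Section 4 makes the comparison with [22]. The proofs are in the appendix. All results are asymptotic, and we report no numerical study.

## 2. Estimation method and asymptotic results

### 2.1. Calibration

Let $F_j$ be the distribution function of $W_j$, assumed continuous, and let $Q_j$ be its quantile function. Put $F_j(x|u)=P\{T_j(W_j,u)\le x\}$. By monotonicity,

$$\xi_j:=F_j(W_j)=F_j(\widetilde W_j|U).$$

Thus the true ranks are the conditional ranks of the observations. Write $V=(\xi_0,\dots,\xi_p,Z)$, which determines $W$ almost surely. Let $E_V$ denote expectation over $V$ with the other variables held fixed.

We calibrate only the ranks. By (1.2), $E(\widetilde W|V)=W$, so $\widetilde\epsilon=\widetilde Y-\widetilde X^{\mathrm T}\beta_0-g(Z)$ satisfies $E(\widetilde\epsilon|V)=\epsilon$. For a polynomial $a$ in $(\xi_1,\dots,\xi_p,Z)$, put $\pi_a=E(a|Z)$ and $A_a=a-\pi_a$. Then

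$$E\{A_a(\widetilde Y-\widetilde X^{\mathrm T}\beta_0)\}=0,\qquad E(A_a\widetilde X)=E(A_aX). \tag{2.1}$$

Such polynomials approximate $X$ in $L^2$. Hence (2.1) identifies $\beta_0$ when $\Sigma_0$ is positive definite.

Sort the sample by $U$, breaking ties by index, and cut it into consecutive blocks of sizes between $m$ and $2m$. Let $B_i$ be the set of the other members of the block containing $i$, and let $N_i=|B_i|$. For a monomial $a=\xi_{j_1}\cdots\xi_{j_k}Z^l$, define

$$\hat a_i=Z_i^l\ \operatorname*{ave}_{i_1,\dots,i_k}\ \prod_{s=1}^kI\{\widetilde W_{j_si_s}\le\widetilde W_{j_si}\}, \tag{2.2}$$

where the average runs over ordered tuples of distinct elements of $B_i$. Extend (2.2) linearly to polynomials. Because the indices are distinct, $\hat a_i$ is conditionally unbiased for $a(V_i)$ when the distortions are constant on the block.

### 2.2. A generalized method of moments estimator

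Let $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|_n$. For a function $h(V,U)$, write $\theta(a,h)=E(ah)$ and $\hat\theta(a,h)=\langle\hat a,h\rangle_n$. Divide $[0,1]$ into $L=\lfloor\sqrt n\rfloor$ equal cells. Let $H$ replace each coordinate of a vector by its mean over the observations whose $Z$ lies in the same cell. Put $\Lambda=\{1+\exp(-U)\}^{-1}$ and $b_l(t)=t^l-1/(l+1)$. For an integer $K<m$, we use determinants

$$\hat\Delta=\hat\theta(a,\Lambda^kh)\,\hat\theta(a',h)-\hat\theta(a,h)\,\hat\theta(a',\Lambda^kh),\qquad 1\le k\le K, \tag{2.3}$$

and three types of sample moments.

- **Type I:** $\langle(I-H)\hat a,\widetilde Y-\widetilde X^{\mathrm T}\beta\rangle_n$, for monomials $a$ in $(\xi_1,\dots,\xi_p,Z)$ of degree at most $K$.
- **Type II:** (2.3) with $a'=h=1$, for monomials $a$ in $V$ of degree at most $K$. These express the independence of $V$ and $U$.
- **Type III:** (2.3) with $a=b_l(\xi_j)$, $a'=b_1(\xi_j)$ and $h=\widetilde W_j$, for $2\le l\le K$ and $0\le j\le p$. These express (1.3) and are used only in Section 4.

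Stack Types I and II as $\hat M(\beta)=\hat M(0)-\hat G\beta$. The population matrix $G$ has rows $E(A_aX^{\mathrm T})$ for Type I and zero rows otherwise.

To describe the influence functions, write $\partial_j=\partial/\partial\xi_j$ and define

$$\ell_a(V,V')=\sum_j\partial_ja(V)\,(I\{\xi_j'\le\xi_j\}-\xi_j),\qquad \kappa(V',u)=E_V\{h(V,u)\ell_a(V,V')\},$$

$$\mathcal L[a,h]=a(V)h(V,U)+\kappa(V,U).$$

The same formula gives $\mathcal L[A_a,h]=\mathcal L[a,h]-\pi_ah$. Let $\Psi$ be the vector whose Type I entries are $\mathcal L[A_a,\widetilde\epsilon]$ and whose entry for (2.3) is

$$\theta(a',h)\mathcal L[a,\Lambda^kh]+\theta(a,\Lambda^kh)\mathcal L[a',h]-\theta(a',\Lambda^kh)\mathcal L[a,h]-\theta(a,h)\mathcal L[a',\Lambda^kh]. \tag{2.4}$$

For Type II, (2.4) equals $(\Lambda^k-E\Lambda^k)(\mathcal L[a,1]-Ea)$.

We estimate $\mathcal L[a,h]$ at observation $i$ by

$$\hat{\mathcal L}_i[a,h]=\hat a_ih_i+\frac1{N_i}\sum_{k\in B_i}h_k\hat\ell_{ki},\qquad \hat\ell_{ki}=\sum_j(\widehat{\partial_ja})_k\big(I\{\widetilde W_{ji}\le\widetilde W_{jk}\}-\hat\xi_{jk}\big).$$

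Let $\check\beta=(\hat G^{\mathrm T}\hat G)^{-1}\hat G^{\mathrm T}\hat M(0)$ and $\hat\epsilon=(I-H)(\widetilde Y-\widetilde X^{\mathrm T}\check\beta)$. Obtain $\hat\Psi_i$ from $\Psi$ by substituting $\hat{\mathcal L}$, $\hat\theta$, $H\hat a$ and $\hat\epsilon$ for $\mathcal L$, $\theta$, $\pi_a$ and $\widetilde\epsilon$. With $\hat\Omega=n^{-1}\sum_i\hat\Psi_i^{\otimes2}$, define

$$\hat w=(\hat\Omega+I/K)^{-1}\hat G\{\hat G^{\mathrm T}(\hat\Omega+I/K)^{-1}\hat G\}^{-1},\qquad \hat\beta=\hat w^{\mathrm T}\hat M(0),\qquad \hat\Sigma=\hat w^{\mathrm T}\hat\Omega\hat w. \tag{2.5}$$

These are defined arbitrarily if a required inverse does not exist.

### 2.3. Asymptotic results

We use the following conditions.

**(C1)** Each $F_j$ is continuous, $E\|\widetilde W\|^{2+\delta}<\infty$ for some $\delta\in(0,2]$, and $\Sigma_0$ is positive definite.

**(C2)** $Z$ takes values in $[0,1]$ and has a density bounded away from zero there. The function $g$ is Lipschitz.

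**(C3)** Let $D(u,u')=\max_j\sup_x|F_j(x|u)-F_j(x|u')|$. For some $q<2$, the sums $\sum_kD(u_{k-1},u_k)^q$ are bounded over all finite increasing sequences in the support of $U$.

**(C4)** $m\to\infty$ and $\log m/\log n\to0$.

**(C5)** $K\to\infty$ and $\log K/\log m\to0$. For some $\nu>0$, the functions $z\mapsto E\{k(\xi_1,\dots,\xi_p)|Z=z\}$ are $\nu$-Hölder, uniformly over 1-Lipschitz $k$.

**(C6)** (i) The conditional density $f(w|z)$ of $W$ and the marginal densities $f_j$ are everywhere positive and $C^1$ in $w$. With $S_j=-\partial_{w_j}\log f(W|Z)$ and $\bar S_j=S_j+(f_j'/f_j)(W_j)$,

$$1+E(\bar S_j^2|W_j)\le C\,[f_j(W_j)/\{\xi_j(1-\xi_j)\}]^2.$$

(ii) $E(\epsilon^2+S_0^2|X,Z)$ is bounded. Each $T_j(\cdot,u)$ is $C^1$, with derivative bounded uniformly in $(w,u)$.

Condition (C3) holds if $U$ is bounded and $D$ is Hölder of order above $1/2$ apart from finitely many jumps. It also holds in the setting of [22] when the $W_j$ have bounded densities. Indeed, changing $u$ by a small amount $t$ moves $w=\{x-\chi_j(u)\}/\psi_j(u)$ by at most $Ct(1+|w|)$. The density bound for $|w|\le t^{-1/3}$ and Chebyshev's inequality elsewhere give $D\le Ct^{2/3}$.

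One admissible choice in (C4) and (C5) is $m=\lceil\exp\sqrt{\log n}\rceil$ and $K=\lceil\log m\rceil$. Condition (C6) is used only for the lower bound. Its distributional requirements hold, for instance, if $W$ is a bounded function of $Z$ plus an independent nondegenerate normal vector.

Let $w_K$ be the population version of $\hat w$, with $\Omega=E\Psi^{\otimes2}$. Put $\varphi_K=w_K^{\mathrm T}\Psi$ and $\Sigma_K=E\varphi_K^{\otimes2}$. Taking all values of $K$ together, define the $L^2$ closures

$$\mathcal G=\overline{\{w^{\mathrm T}\Psi:\ w^{\mathrm T}G=I_p\}},\qquad \mathcal N=\overline{\{x^{\mathrm T}\Psi:\ x^{\mathrm T}G=0\}},$$

where $w$ is a matrix and $x$ a vector. The set $\mathcal G$ is a translate of $\mathcal N^p$. Let $\varphi^*$ be its unique element whose components are orthogonal to $\mathcal N$, and put $\Sigma^*=E\varphi^{*\otimes2}$. Then

$$E\varphi^{\otimes2}=\Sigma^*+E(\varphi-\varphi^*)^{\otimes2},\qquad\varphi\in\mathcal G. \tag{2.6}$$

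**Theorem 2.1.** *Suppose (1.1), (1.2) and (C1)–(C4) hold.*

*(a) For every sufficiently large fixed $K$, $\sqrt n(\hat\beta-\beta_0)\xrightarrow{L}N(0,\Sigma_K)$ and $\hat\Sigma\xrightarrow{P}\Sigma_K$. Moreover, $\Sigma_K\to\Sigma^*$ as $K\to\infty$.*

*(b) If (C5) also holds, then $\hat\Sigma\xrightarrow{P}\Sigma^*$ and*

$$\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi^*(V_i,U_i)+o_P(1)\xrightarrow{L}N(0,\Sigma^*).$$

Let $\mathcal P$ be the set of laws of $(\widetilde W,Z,U)$ that satisfy (1.1), (1.2), (C1) and (C2).

**Theorem 2.2.** *At a law satisfying (1.1), (1.2) and (C1)–(C6), $\varphi^*$ is the efficient influence function for $\beta_0$, relative to the linear tangent set of the paths in $\mathcal P$ constructed in Section A.3. The estimator $\hat\beta$ is regular along these paths. The limit law of every estimator that is regular along them is a convolution of $N(0,\Sigma^*)$ with a probability law.*

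**Remark.** Regularity along a larger family of paths implies regularity along ours. The lower bound therefore also holds for any larger tangent set.

## 3. Confidence intervals and hypothesis testing

Assume the conditions of either part of Theorem 2.1, and suppose the limiting covariance matrix is nonsingular. By Slutsky's theorem, the interval $\hat\beta_r\pm z_{\alpha/2}(\hat\Sigma_{rr}/n)^{1/2}$ covers $\beta_{0r}$ with probability tending to $1-\alpha$. Likewise, under $\mathcal H_0:B\beta_0=b$, where $B$ is $k\times p$ of rank $k$,

$$n(B\hat\beta-b)^{\mathrm T}(B\hat\Sigma B^{\mathrm T})^{-1}(B\hat\beta-b)\xrightarrow{L}\chi^2_k.$$

## 4. Comparison for the affine distortion scenario

Let $\hat\beta_A$ be the estimator (2.5) computed from all three types of moments. Define $\mathcal G_A$ and $\Sigma_A^*$ accordingly.

Let $L_0^2(V)$ be the space of centered square-integrable functions of $V$. Let $\mathcal C_0$ be the closed span of the functions $\mathcal L[a,1]-Ea$, over polynomials $a$ in $V$. Let $\mathcal C$ be the closed span of $\mathcal C_0$ and the functions $\mathcal L[b(\xi_j),W_j]$, over all $j$ and all polynomials $b$ with $Eb(\xi_j)=E\{W_jb(\xi_j)\}=0$. Denote the orthogonal complements of $\mathcal C_0$ and $\mathcal C$ in $L_0^2(V)$ by $\mathcal S_0$ and $\mathcal S$, and the projection on $\mathcal S$ by $\Pi$. Put

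$$\lambda_j=\mathrm{Cov}(W_j,\xi_j)>0,\qquad \zeta_j^*=\Pi\big(\mathcal L[b_1(\xi_j),W_j]/\lambda_j-1\big).$$

Finally, consider the closure of the set of vectors $A\epsilon$, where $A$ is a vector of instruments $A_a$ with $E(AX^{\mathrm T})=I_p$. Let $\Sigma_{or}$ be the smallest covariance matrix in this closure, which exists as in (2.6). It does not depend on the distortions.

**Theorem 4.1.** *Suppose (1.1)–(1.3) and (C1)–(C4) hold. Then Theorem 2.1 holds for $\hat\beta_A$, with $\Sigma^*$ replaced by*

$$\Sigma_A^*=\Sigma_{or}+E\Big[\Big\{\sum_j\beta^{(j)}(\psi_j(U)-1)(1+\zeta_j^*)\Big\}^{\otimes2}\Big]. \tag{4.1}$$

*If also $E\|W\|^4<\infty$, then*

$$\Sigma_{CV}-\Sigma_A^*=\big(\Sigma_0^{-1}\Sigma_{0\epsilon}\Sigma_0^{-1}-\Sigma_{or}\big)+E\Big[\Big\{\sum_j\beta^{(j)}(\psi_j(U)-1)(\zeta_j-\zeta_j^*)\Big\}^{\otimes2}\Big], \tag{4.2}$$

*and both terms on the right are positive semidefinite.*

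**Remark.** The first term of (4.2) is the usual gain from optimal instruments [5]. The second comes from better calibration and can be arbitrarily large. To see this, take $p=1$, $\beta_0\ne0$, $Y$ undistorted, and $\psi_1$ smooth and nonconstant. Let $X$, $Z$ and $\epsilon$ be independent, with $X$ Student distributed and $\epsilon$ normal. As the degrees of freedom decrease to 4, $\Sigma_{CV}\to\infty$. But $\|\zeta_1^*\|\le 2\|X\|/\lambda_1$ in $L^2$, so $\Sigma_A^*$ stays bounded.

Let $\hat\beta_S=\hat\beta_A$ if all Type III moments are at most $n^{-1/4}$ in absolute value, and let $\hat\beta_S=\hat\beta$ otherwise.

**Corollary 4.2.** *Suppose (1.1), (1.2) and (C1)–(C5) hold. If (1.3) holds almost surely at $(W_j,U)$ for every $j$, then $\sqrt n(\hat\beta_S-\beta_0)\xrightarrow{L}N(0,\Sigma_A^*)$, and $\Sigma_A^*\le\Sigma_{CV}$ when fourth moments exist. Otherwise $\sqrt n(\hat\beta_S-\beta_0)\xrightarrow{L}N(0,\Sigma^*)$.*

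As with any pretest, this statement is pointwise in the underlying law. We do not claim that $\hat\beta$ itself always improves on (1.4). It does so, at least weakly, in the following normal model.

**Theorem 4.3.** *Suppose (1.1)–(1.3) and (C1)–(C5) hold, and that $W$ is nondegenerate normal with correlation matrix $R$ and is independent of $Z$. Then $\Sigma^*=\Sigma_A^*\le\Sigma_{CV}$ and $\mathrm{Cov}(\zeta^*)=(I+R\circ R^{-1})^{-1}$, where $\circ$ is the entrywise product. For $p=1$,*

$$\Sigma_{CV}-\Sigma^*=\tfrac14\beta_0^2R_{01}^2\,\mathrm{Var}\{\psi_0(U)-\psi_1(U)\}.$$

## Appendix A

### A.1. Three technical lemmas

Constants $C,c>0$ do not depend on $n$, $K$ or the moment considered. We assume that $K$ is fixed or that (C5) holds.

Call an array *small* if its largest entry in absolute value, multiplied by any fixed power of $K$, tends to zero in probability. Let $\omega_n$ be the largest $L^2$ distance from a Type I function $\pi_a$ to the functions that are constant on cells. For fixed $K$, $\omega_n\to0$. Under (C5), $\omega_n\le CKn^{-\nu/2}$.

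Our arrays have $O(K^C)$ entries. By Markov's inequality, an array is therefore small if a fixed absolute moment of each entry is at most $CK^C(m^{-1}+\omega_n)^c$. By (C4), $m^Cn^{-c}\le m^{-1}$ for large $n$.

**Lemma A.1.** *Assume (C1)–(C4). Let $a$ range over the monomials of degree at most $K$, and let $h$ range over $\Lambda^k$, $\Lambda^k\widetilde W_j$ $(0\le k\le K)$ and $\widetilde\epsilon$. The following arrays are small:*

*(i) $n^{-1/2}\sum_i\{\hat a_ih_i-\mathcal L_i[a,h]\}$;*

*(ii) $\|\hat a-a\|_n$ and $\|\hat{\mathcal L}[a,h]-\mathcal L[a,h]\|_n$;*

*(iii) $n^{1/4}\|H(\hat a-a)\|_n$.*

*Proof.* **Step 1.** Increase $q<2$ so that $q>1$ and $q/(q-1)\le2+\delta$. Put $\mu(u)^2=E(1+\|\widetilde W\|^2|U=u)$ and $\mu_i=\mu(U_i)$. Let $d_i$ be the largest value of $D(U_k,U_l)+|\Lambda_k-\Lambda_l|$ over pairs in the block of $i$. The blocks occupy successive intervals, so (C3) gives $\sum_id_i^q\le Cm$. Since $d_i\le2$, Hölder's inequality yields

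$$E\Big(\frac1n\sum_id_i\mu_i\Big)\le C(m/n)^{1/q},\qquad E\Big(\frac1n\sum_id_i\mu_i^2\Big)\le C(m/n)^c. \tag{A.1}$$

The sets $\{w:T_j(w,u)\le x\}$ are half-lines and hence nested. Therefore

$$E_V|T_j(W_j,u)-T_j(W_j,u')|=\int|F_j(x|u)-F_j(x|u')|\,dx\le4D(u,u')^{1/2}\{\mu(u)+\mu(u')\},$$

because the integrand is at most $\min[D(u,u'),\{\mu(u)+\mu(u')\}^2/x^2]$. As $|\ell_a|\le K$, it follows that for $k\in B_i$,

$$|\kappa(V',U_i)-\kappa(V',U_k)|\le CK^2d_i^{1/2}(\mu_i+\mu_k). \tag{A.2}$$

**Step 2.** Condition on $U_1,\dots,U_n$. The blocks are then fixed and the $V_i$ remain i.i.d. Let $a_i^\circ$ be (2.2) with $\xi$ in place of $\widetilde W$.

Given $V_i$, the events $\{\widetilde W_{jk}\le\widetilde W_{ji}\}$ and $\{\xi_{jk}\le\xi_{ji}\}$ are nested. Their probabilities are $F_j(\widetilde W_{ji}|U_k)$ and $F_j(\widetilde W_{ji}|U_i)$. Their indicators thus differ with probability at most $d_i$, and

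$$E(|\hat a_i-a_i^\circ|\mid V_i)\le Kd_i. \tag{A.3}$$

By (A.1) and $q<2$, both $n^{-1/2}\sum_i(\hat a_i-a_i^\circ)h_i$ and $n^{1/4}\|\hat a-a^\circ\|_n$ are small.

Given $V_i$, $a_i^\circ$ is a U-statistic in $N_i$ variables, of degree at most $K$, with kernel in $[0,1]$ and mean $a_i$. Hoeffding's decomposition [21, Chapters 11–12] gives

$$a_i^\circ=a_i+\frac1{N_i}\sum_{k\in B_i}\ell_a(V_i,V_k)+r_i.$$

Here $E(r_i|V_i)=0$, $E(r_i^2|V_i)\le K^2/N_i^2$ and $\mathrm{Var}(a_i^\circ|V_i)\le K/N_i$.

**Step 3.** The block sums of $r_ih_i$ are centered and independent. By Cauchy–Schwarz within blocks, $E(\sum_ir_ih_i)^2\le CK^2m^{-1}\sum_i\mu_i^2$.

The variables $h_i\ell_a(V_i,V_k)-\kappa(V_k,U_i)$ have mean zero given $V_i$ and also given $V_k$. They are therefore uncorrelated across unordered pairs. Their sum with weights $1/N_i$ has second moment at most $CK^2m^{-1}\sum_i\mu_i^2$.

Finally, the variables $N_k^{-1}\sum_{i\in B_k}\{\kappa(V_k,U_i)-\kappa(V_k,U_k)\}$ are centered and independent over $k$. By (A.2), their sum has variance at most $CK^4\sum_id_i\mu_i^2$. Dividing these three bounds by $n$ and using (A.1) proves (i).

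**Step 4.** By Step 2, both $E\{(\hat a_k-a_k)^2|V_k\}$ and $E[\{\hat\ell_{ki}-\ell_a(V_k,V_i)\}^2|V_k]$ are at most $CK^C(d_k+1/m)$. By Jensen's inequality and (A.1), we may replace $\hat a$ and $\hat\ell$ by their targets in $\hat{\mathcal L}$, with small error in $\|\cdot\|_n$.

Given $V_i$, the terms $h_k\ell_a(V_k,V_i)-\kappa(V_i,U_k)$, $k\in B_i$, are centered and independent. Their average has variance at most $CK^2N_i^{-2}\sum_{k\in B_i}\mu_k^2$. By (A.2), we may then replace $U_k$ by $U_i$ in $\kappa$. This proves (ii).

**Step 5.** Let $J_l$ be the $l$th cell and let $\varpi_l=P(Z\in J_l)\ge c/L$. By Chernoff's bound, with probability tending to one every cell contains at least $n\varpi_l/2$ points. On this event, every vector $x$ satisfies

$$\|Hx\|_n^2\le\frac2{n^2}\sum_l\varpi_l^{-1}\Big(\sum_ix_iI\{Z_i\in J_l\}\Big)^2. \tag{A.4}$$

Take $x=a^\circ-a$. The summands are centered and independent across blocks. The diagonal terms of the square contribute at most $Cn\varpi_lK/m$ to its expectation. The other terms within blocks contribute at most $2nm\varpi_l^2$. The right side of (A.4) thus has expectation at most $C\{KL/(nm)+m/n\}$. Since $H$ is a contraction, this and Step 2 prove (iii). □

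For a square-integrable $s(V,U)$ with $E_Vs=0$, put $\eta_j^s(t,u)=E_V[s(V,u)I\{\xi_j\le t\}]$. Fubini's theorem gives

$$E(s\,\mathcal L[a,h])=E\Big[h\Big\{sa+\sum_j\eta_j^s(\xi_j,U)\,\partial_ja\Big\}\Big]. \tag{A.5}$$

In particular, $s\in L_0^2(V)$ belongs to $\mathcal S_0$ exactly when

$$E\Big\{sa+\sum_j\eta_j^s(\xi_j)\,\partial_ja\Big\}=0\quad\text{for every polynomial }a. \tag{A.6}$$

**Lemma A.2.** *Assume (C1) and (C2), and let $A=A_a$. Then $\mathcal L[A,1]\in\mathcal C_0$ and*

$$\mathcal L[A,W_j]-E(AW_j)(1+\zeta_j^*)\in\mathcal C.$$

*If $EW_j^4<\infty$, then $\Pi\zeta_j=\zeta_j^*$.*

*Proof.* Approximate $\pi_a$ in $L^2$, and a function $k\in C^1[0,1]$ in the $C^1$ norm, by polynomials. This extends (A.6) to the function $A\,k(\xi_j)$. Taking $k=1$ gives the first claim.

Fix $s\in\mathcal S$ and write $\eta=\eta_j^s$ and $Q=Q_j$. The function $\eta$ is absolutely continuous, with $|\eta(t)|\le C\{t(1-t)\}^{1/2}$. By (C1), $\eta\,dQ$ is a finite signed measure on $(0,1)$ and $\eta Q$ vanishes at both endpoints. For a polynomial $b$, (A.5) and integration by parts give

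$$E\{s\,\mathcal L[b(\xi_j),W_j]\}=\int Q\,d(b\eta)=-\int b\,\eta\,dQ.$$

This vanishes whenever $b$ is orthogonal to $1$ and $Q$. By linear algebra and the Weierstrass theorem, there are constants $\alpha,\vartheta$ such that

$$-\eta\,dQ=\{\alpha+\vartheta(Q-EW_j)\}\,dt. \tag{A.7}$$

Taking $b=b_1$ shows that $\vartheta=E(s\zeta_j^*)$.

Make $Q$ constant outside $[\varepsilon,1-\varepsilon]$ and mollify it. Since $\eta$ is uniformly continuous, the product of $\eta$ with the mollified derivative differs from the mollification of the truncated measure $\eta\,dQ$ by a term that tends to zero in $L^1$ with the mollifier's width. Letting $\varepsilon\to0$ slowly, we obtain $k_l\in C^1[0,1]$ such that

$$k_l\to Q\ \text{in }L^2,\qquad -\eta k_l'\to\alpha+\vartheta(Q-EW_j)\ \text{in }L^1.$$

Apply (A.6) to $A\,k_l(\xi_j)$ and pass to the limit. As $A$ is bounded and centered, (A.5) yields $E(s\,\mathcal L[A,W_j])=\vartheta E(AW_j)$. This is the second claim.

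Under a fourth moment, $\eta Q^2$ also vanishes at the endpoints. The measure in (A.7) has no atoms, so integration by parts gives

$$E(s\zeta_j)=-\frac1{\mathrm{Var}(W_j)}\int(Q-EW_j)\,\eta\,dQ=\vartheta.\qquad\square$$

Let $\mathbb H$ be the space of absolutely continuous $\eta=(\eta_0,\dots,\eta_p)$ on $[0,1]$ that vanish at $0$ and $1$ and have $\eta'\in L^2$, normed by $\|\eta'\|$. Put

$$v_j(w)=\eta_j(F_j(w))/f_j(w),\qquad \mathcal D\eta=\sum_j\{\eta_j'(\xi_j)-v_j(W_j)\bar S_j\}.$$

**Lemma A.3.** *Under (C6)(i), $\mathcal S_0=\mathcal D\mathbb H$ and*

$$\sum_j\|v_j(W_j)\|+\|\mathcal D\eta\|\le C\|\eta'\|\le C'\|\mathcal D\eta\|.$$

*Let $A$ be a polynomial in $V$ or an instrument $A_a$. Let $h(W,Z)$ be square-integrable and $C^1$ in $w$, with bounded gradient. Then*

$$E(\mathcal D\eta\cdot\mathcal L[A,h])=-E\Big(A\sum_jv_j\,\partial_{w_j}h\Big). \tag{A.8}$$

*Proof.* Hardy's inequality $\int\eta_j^2/\{t(1-t)\}^2\,dt\le C\int\eta_j'^2\,dt$ and (C6)(i) give the first bound. By continuity, it suffices to check the identities for $\eta_j\in C_c^\infty(0,1)$. For these, $\mathcal D\eta=f^{-1}\sum_j\partial_{w_j}(v_jf)$, and integration by parts gives

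$$E(k\,\mathcal D\eta)=-\sum_jE(v_j\,\partial_{w_j}k)$$

for the functions $k$ used below. With $k=a$ we get $E(a\,\mathcal D\eta)=-\sum_jE(\eta_j\partial_ja)$. The powers of $\xi_j$ then show that $E(\mathcal D\eta|\xi_j)=\eta_j'(\xi_j)$. This gives the second bound and $\eta^{\mathcal D\eta}=\eta$, so $\mathcal D\eta$ satisfies (A.6).

Conversely, if $s\in\mathcal S_0$, then $s-\mathcal D\eta^s$ is orthogonal to all polynomials and hence is zero. Taking $k=Ah$ and using (A.5) gives (A.8). □

### A.2. Proof of Theorem 2.1

Choose polynomials in $(\xi_1,\dots,\xi_p,Z)$ that are close to $X$ in $L^2$. Their matrix $E(AX^{\mathrm T})$ is close to $\Sigma_0$, so $G$ has rank $p$ for some $K$. Increasing $K$ only adds rows. Hence $\mathcal G$ is nonempty and $G^{\mathrm T}G\ge cI_p$ for all large $K$.

**Step 1.** Consider a Type I moment. Drop the subscript $a$ and put $r=\hat a-a$. Since $\hat a=\pi+A+r$, the moment at $\beta_0$ equals

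$$\begin{aligned}\langle\hat a,(I-H)(\widetilde\epsilon+g)\rangle_n={}&\langle\hat a-\pi,\widetilde\epsilon\rangle_n+\langle(I-H)\pi-HA,\widetilde\epsilon\rangle_n-\langle Hr,H\widetilde\epsilon\rangle_n\\&+\langle(I-H)\pi+r,(I-H)g\rangle_n+\langle A,(I-H)g\rangle_n.\end{aligned}$$

We show that the last four terms are small after multiplication by $\sqrt n$. We have $E\|(I-H)\pi\|_n^2\le\omega_n^2$ and $E\|HA\|_n^2\le L/n$. Also, every coordinate of $(I-H)g$ is at most $C/L$ in absolute value.

- In the second term, $(I-H)\pi-HA$ is bounded and depends only on the pairs $(X_i,Z_i)$. Given these pairs, the $\widetilde\epsilon_i$ are independent and centered. By Hölder's inequality, the scaled second moment is at most $C(\omega_n^2+L/n)^{\delta/(2+\delta)}$.
- For the third term, (A.4) gives $\|H\widetilde\epsilon\|_n=O_P(n^{-1/4})$. Now apply Lemma A.1(iii).
- The scaled fourth term is at most $C\{\|(I-H)\pi\|_n+\|r\|_n\}$.
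- Given the $Z_i$, the scaled fifth term is centered and has variance at most $C/L^2$.

Apply Lemma A.1(i) to the first term and to each factor in (2.3). The population determinants vanish, so the product rule shows that

$$\sqrt n\,\hat M(\beta_0)-n^{-1/2}\sum_i\Psi_i\quad\text{is small}. \tag{A.9}$$

Moreover, $E\Psi=0$ and $E\|\Psi\|^{2+\delta}\le CK^C$.

**Step 2.** The bounds above show that $\|H\hat a-\pi\|_n$ and $\|(I-H)\hat a-A\|_n$ are small. Hence $\hat G-G$ is small, and $\check\beta-\beta_0=O_P(K^Cn^{-1/2})$. Since

$$\hat\epsilon-\widetilde\epsilon=-H\widetilde\epsilon+(I-H)g-(I-H)\widetilde X^{\mathrm T}(\check\beta-\beta_0),$$

the norm $\|\hat\epsilon-\widetilde\epsilon\|_n$ is small.

The map $h\mapsto\hat{\mathcal L}[a,h]$ has norm at most $K+1$ for $\|\cdot\|_n$. By Hölder's inequality, $\|(H\hat a-\pi)\widetilde\epsilon\|_n$ is small. Lemma A.1(ii) now shows that $\|\hat\Psi-\Psi\|_n$ is small.

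The von Bahr–Esseen inequality [1] states that $E|\sum_ix_i|^t\le2\sum_iE|x_i|^t$ for independent centered variables and $1\le t\le2$. With $t=1+\delta/2$, it shows that $n^{-1}\sum_i\Psi_i^{\otimes2}-\Omega$ is small. Thus $\hat\Omega-\Omega$ is small.

The eigenvalues of $\Omega+I/K$ lie in $[1/K,CK^C]$, and $G^{\mathrm T}G\ge cI_p$. It follows that $\hat w-w_K$ and $\hat\Sigma-\Sigma_K$ are small. Since $\hat\beta-\beta_0=\hat w^{\mathrm T}\hat M(\beta_0)$, (A.9) gives

$$\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_i\varphi_K(V_i,U_i)+o_P(1).$$

**Step 3.** The matrix $w_K$ minimizes $E\|w^{\mathrm T}\Psi\|^2+\mathrm{tr}(w^{\mathrm T}w)/K$ subject to $w^{\mathrm T}G=I_p$. Compare it with any fixed admissible matrix padded with zeros. This gives $\limsup_KE\|\varphi_K\|^2\le E\|\varphi^*\|^2$. By (2.6), $\varphi_K\to\varphi^*$ in $L^2$. Both parts of the theorem now follow from the central limit theorem. □

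### A.3. Proof of Theorem 2.2

**Step 1: the linearized constraint.** Consider functions

$$s=s_1(U)+s_2(V)+\mathcal D\eta(\cdot,U), \tag{A.10}$$

where $s_1$ and $s_2$ are centered and square-integrable, and $\eta(\cdot,U)$ is a centered square-integrable $\mathbb H$-valued variable. Let $\gamma=(1,-\beta_0^{\mathrm T})^{\mathrm T}$. Define $\dot T(W)$ to have components $\dot T_j(W_j)$, where

$$\dot T_j(w)=E\{s_1(U)T_j(w,U)-v_j(w,U)\,\partial_wT_j(w,U)\}.$$

By Cauchy–Schwarz and Lemma A.3, the map $(s_1,\eta)\mapsto\dot T(W)$ is bounded into $L^2$.

By Lemma A.3, $s$ is orthogonal to the Type II entries of $\Psi$. For a Type I entry, $\kappa$ has mean zero given $U$. It also has mean zero given $V$, because $\partial_0a=0$ and $E(\epsilon|X,Z)=0$. Applying (A.8) for each $u$ therefore gives

$$E(s\,\mathcal L[A_a,\widetilde\epsilon])=E[A_a\{s_2\epsilon+\gamma^{\mathrm T}\dot T(W)\}].$$

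The $A_a$ are dense among the square-integrable functions of $(X,Z)$ that are centered given $Z$. Consequently, for $\dot\beta\in\mathbb R^p$, we have $E(s\Psi)=G\dot\beta$ for every $K$ if and only if

$$E\{s_2\epsilon+\gamma^{\mathrm T}\dot T(W)\mid X,Z\}=X^{\mathrm T}\dot\beta+\dot g(Z)\quad\text{for some }\dot g\in L^2. \tag{A.11}$$

In that case $E(\varphi^*s)=\dot\beta$, by the definition of $\mathcal G$.

**Step 2: the components of $\varphi^*$.** Let $s$ be a component of $\varphi^*$. Write $s=s_1(U)+s_2(V)+s_3(V,U)$, with $s_3$ centered in each argument. The Type II entries belong to $\mathcal N$, and the functions $\Lambda^k-E\Lambda^k$ span a dense subspace of $L_0^2(U)$. Hence $s_3(\cdot,u)\in\mathcal S_0$ for almost every $u$. By Lemma A.3, $s$ has the form (A.10).

Each entry of $\Psi-G\varphi^*$ also belongs to $\mathcal N$. Thus $E(s\Psi)=G\,E(\varphi^*s)$, and $s$ satisfies (A.11).

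**Step 3: paths.** Call $(s_1,s_2,\eta,\dot\beta,\dot g)$ *simple* if $s_1$ and $s_2$ are bounded and centered, $\dot g$ is Lipschitz, and each $\eta_j$ is a finite sum of products of a $C_c^\infty(0,1)$ function with a bounded centered function of $u$. We do not impose (A.11). Instead we put

$$\rho(X,Z)=X^{\mathrm T}\dot\beta+\dot g(Z)-E\{s_2\epsilon+\gamma^{\mathrm T}\dot T(W)\mid X,Z\}.$$

By (C6)(ii), $|\rho|\le C(1+\|X\|)$.

For small $\tau$, draw $U$ from $(1+\tau s_1)\,dP_U$. Independently, draw $(W,Z)$ from $(1+\tau s_2)\,dP_{W,Z}$. Write $E_\tau$ for the resulting expectation. Let $R_{j\tau}(\cdot,u)$ be the inverse of $w\mapsto w+\tau v_j(w,u)$, and put

$$\bar T_{j\tau}(w)=E_\tau\,T_j(R_{j\tau}(w,U),U).$$

The map $R_{j\tau}(\cdot,u)$ is the identity outside a fixed compact set. On that set, $\partial_wT_j(\cdot,u)$ is uniformly continuous for each $u$, and it is bounded uniformly in $u$. Dominated convergence in $u$ gives, uniformly in $w$,

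$$\bar T_{j\tau}'(w)=1+o(1),\qquad \bar T_{j\tau}(w)=w+\tau\dot T_j(w)+o(\tau).$$

Hence there is a unique $\rho_\tau(X,Z)$ such that

$$E_\tau\{\bar T_{0\tau}(Y+\rho_\tau)\mid X,Z\}=\sum_{r=1}^p(\beta_{0r}+\tau\dot\beta_r)\bar T_{r\tau}(X_r)+g(Z)+\tau\dot g(Z).$$

With $\rho_\tau$ replaced by zero, the right side minus the left side is $\tau\rho+o(\tau)(1+\|X\|)$, uniformly. The derivative of the left side in $\rho_\tau$ is $1+o(1)$. Therefore $|\rho_\tau-\tau\rho|\le o(\tau)(1+\|X\|)$.

Let $W^\sharp=(Y+\rho_\tau,X^{\mathrm T})^{\mathrm T}$, and observe $T_j(R_{j\tau}(W_j^\sharp,U),U)$ together with $(Z,U)$. This law belongs to $\mathcal P$ and has coefficient $\beta_0+\tau\dot\beta$. Its true variables are $\bar T_{j\tau}(W_j^\sharp)$, and its distortions $T_j(R_{j\tau}(\bar T_{j\tau}^{-1}(\cdot),u),u)$ satisfy (1.2). The moment condition holds because all the maps grow at most linearly. The rank condition holds because the true covariates have a density given $Z$.

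**Step 4: scores.** The observation is a fixed one-to-one function of $(R_\tau(W^\sharp,U),Z,U)$. With respect to $dw\,dP_Z\,dP_U$, this vector has root density

$$(1+\tau s_1)^{1/2}\,\mathcal U_\tau\mathcal V_\tau\{(1+\tau s_2)f\}^{1/2}.$$

Here $\mathcal V_\tau$ replaces the argument $y$ by $y-\rho_\tau$, and

$$\mathcal U_\tau k=k(w+\tau v)\prod_j(1+\tau\partial_wv_j)^{1/2}.$$

Both operators are unitary and tend strongly to the identity. In $L^2$,

$$\mathcal V_\tau\sqrt f=(1+\tfrac\tau2\rho S_0)\sqrt f+o(\tau),\qquad \mathcal U_\tau\sqrt f=(1+\tfrac\tau2\mathcal D\eta)\sqrt f+o(\tau).$$

The first expansion is differentiability of translation for each $(x,z)$. The squared remainder divided by $\tau^2$ is dominated by $C(1+\|x\|)^2$ times the conditional density of $X$. The second follows by integrating the $\tau$-derivative of $\mathcal U_\tau\sqrt f$. That derivative is continuous in $L^2$, because $\partial_{w_j}\sqrt f$ is square-integrable when $w_j$ is restricted to a compact set.

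The path is thus differentiable in quadratic mean, with score

$$s=s_1+(s_2+\rho S_0)+\mathcal D\eta. \tag{A.12}$$

Integration by parts gives $E(S_0|X,Z)=0$ and $E(S_0\epsilon|X,Z)=1$. So (A.11) holds with $s_2+\rho S_0$ in place of $s_2$, and Step 1 gives $E(\varphi^*s)=\dot\beta$.

By (C6) and Lemma A.3, the linear map from $(s_1,s_2,\eta,\dot\beta,\dot g)$ to (A.12) is continuous in the $L^2$ norms. Simple tuples are dense. By Step 2, each component of $\varphi^*$ is the image of a tuple with $\rho=0$, so it lies in the closure of the tangent set. Hence $\varphi^*$ is the efficient influence function.

The convolution theorem for linear tangent sets [21, Theorem 25.20] gives the lower bound. An estimator that is asymptotically linear in the efficient influence function is regular [21, Lemma 25.23]. Theorem 2.1(b) therefore completes the proof. □

### A.4. Proof of Theorem 4.1 and Corollary 4.2

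Under (1.3), $\theta(b_l(\xi_j),\Lambda^k\widetilde W_j)=E(\psi_j\Lambda^k)E\{W_jb_l(\xi_j)\}$. The Type III determinants thus vanish in the population, and Section A.2 applies unchanged.

Direct integration gives $\mathcal L[b(\xi_j),1]=\int_0^1b$. For Type III, (2.4) therefore becomes

$$\psi_j\{\Lambda^k-E(\psi_j\Lambda^k)\}\ \mathcal L\big[\lambda_jb_l(\xi_j)-E\{W_jb_l(\xi_j)\}\,b_1(\xi_j),\,W_j\big].$$

Polynomials in $\Lambda$ are dense in $L^2(\psi_j^2\,dP_U)$, so the first factors span a dense subspace of $L_0^2(U)$. The polynomials in the second factors span all polynomials orthogonal to $1$ and $Q_j$. Hence the closed span of the Type II and Type III entries is $L_0^2(U)\otimes\mathcal C$.

Let $A$ be a vector of instruments with $E(AX^{\mathrm T})=I_p$. Then $\gamma_jE(AW_j)=\beta^{(j)}$. Since $\mathcal L[A,\epsilon]=A\epsilon$,

$$\mathcal L[A,\widetilde\epsilon]=A\epsilon+\sum_j\gamma_j\{(\psi_j-1)\mathcal L[A,W_j]+\chi_j\mathcal L[A,1]\}. \tag{A.13}$$

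By Lemma A.2, modulo $L_0^2(U)\otimes\mathcal C$ this equals

$$A\epsilon+\sum_j\beta^{(j)}(\psi_j-1)(1+\zeta_j^*).$$

The two displayed terms are orthogonal to each other and to $L_0^2(U)\otimes\mathcal C$. Minimizing over $A$ gives (4.1).

Now assume fourth moments. Approximate $X$ in $L^4$ by polynomials in $(\xi_1,\dots,\xi_p,Z)$ and normalize the resulting instruments. Then $A\epsilon\to\Sigma_0^{-1}\{X-E(X|Z)\}\epsilon$ in $L^2$, so $\Sigma_{or}\le\Sigma_0^{-1}\Sigma_{0\epsilon}\Sigma_0^{-1}$. By Lemma A.2, $\zeta_j-\zeta_j^*\in\mathcal C$, which is orthogonal to every $1+\zeta_k^*$. Subtracting (4.1) from (1.4) gives (4.2). This proves Theorem 4.1.

For the corollary, under (1.3) the largest Type III moment is $O_P(K^Cn^{-1/2})$. Hence $P(\hat\beta_S=\hat\beta_A)\to1$.

Conversely, suppose all population determinants of Type III vanish. Put $\psi_j(U)=E_V\{\widetilde W_jb_1(\xi_j)\}/\lambda_j$. By density of the polynomials in $\Lambda$, almost surely

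$$E_V[\{\widetilde W_j-\psi_j(U)W_j\}\,b_l(\xi_j)]=0\quad\text{for all }l.$$

Thus $\widetilde W_j-\psi_j(U)W_j$ depends only on $U$. Together with $E(\widetilde W|V)=W$, this gives (1.3) almost surely.

When (1.3) fails, some fixed determinant is therefore nonzero. Lemma A.1 shows that it is estimated consistently, so $P(\hat\beta_S=\hat\beta)\to1$. □

### A.5. Proof of Theorem 4.3

Condition (C6)(i) holds by Mills' ratio. For $s=\mathcal D\eta\in\mathcal S_0$, define

$$\vartheta_j(s)=-E\{(W_j-EW_j)\,v_j(W_j)\}/\mathrm{Var}(W_j).$$

The scale score $\varsigma_l=(W_l-EW_l)S_l-1$ equals $\mathcal D\eta$ for $v_l(w)=-(w-EW_l)$ and $v_j=0$, $j\ne l$. By (A.8), it belongs to $\mathcal S$.

The derivatives of $\varsigma_l$ are centered linear functions, and normal regressions are linear. Integration by parts therefore gives

$$E(s\varsigma_l)=-\sum_jE(v_j\,\partial_{w_j}\varsigma_l)=\sum_j\vartheta_j(s)\,\mathcal I_{jl},$$

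$$\mathcal I_{jl}=E\{(W_j-EW_j)\,\partial_{w_j}\varsigma_l\}=(I+R\circ R^{-1})_{jl}.$$

The matrix $\mathcal I$ is positive definite by Schur's product theorem [13, Section 7.5]. Taking $s=\varsigma_j$ shows that $\mathcal I=\mathrm{Cov}(\varsigma)$. Thus $\vartheta_j$ is represented on $\mathcal S_0$ by $(\mathcal I^{-1}\varsigma)_j\in\mathcal S$. On $\mathcal S$, $\vartheta_j(s)$ is the constant $\vartheta$ of (A.7). Hence $\zeta^*=\mathcal I^{-1}\varsigma$ and $\mathrm{Cov}(\zeta^*)=\mathcal I^{-1}$.

Choose instruments $A$ with $E(AX^{\mathrm T})=I_p$ that converge in $L^2$ to $A^0=\Sigma_0^{-1}(X-EX)$. By (A.8) and the bounds in Lemma A.3, the projections of $\mathcal L[A,W_j]$ on $\mathcal S_0$ converge in $L^2$. Their limit represents the functional

$$s\mapsto-E(A^0v_j)=E(A^0W_j)\,\vartheta_j(s),$$

so it equals $E(A^0W_j)\zeta_j^*$.

The Type II entries span $L_0^2(U)\otimes\mathcal C_0$. By (A.13), $\mathcal G$ therefore contains

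$$A^0\epsilon+\sum_j\beta^{(j)}(\psi_j-1)(1+\zeta_j^*).$$

The error is homoscedastic, so $\Sigma_{or}=E(\epsilon^2)\Sigma_0^{-1}$ and this function has covariance $\Sigma_A^*$. Hence $\Sigma^*\le\Sigma_A^*$. The reverse inequality follows from $\mathcal G\subset\mathcal G_A$.

Finally, $\mathrm{Cov}(\zeta)=R\circ R/2$. For $p=1$, every entry of $R\circ R/2-\mathcal I^{-1}$ equals $R_{01}^2/4$. Substitution in (4.2) gives the stated difference. □
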